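# Optimal Codebook Size for Sequence Models on Logged Trajectories of Sparse MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Some generative recommenders replace each user state by one token from a small codebook and pass the token sequence to a Decision Transformer. Standard quantization guarantees examine one token at a time and deteriorate with the state dimension. We determine how much state information the whole sequence retains. We consider Markov decision processes with $N$ states, horizon $H$, a known initial state, any number of actions, and at most $D$ successors per state-action pair. A fixed map assigns each state one of $M$ codes, and a Bayes-optimal model reads the logged codes, actions and rewards. For fixed $D\ge2$ and $N\ge2M$, the minimax time-averaged probability of misidentifying the current state is

$$\Theta\!\left(\min\left\{1,\ \frac1M\left(1+\frac{\log\min\{H,N\}}{\log M}\right)\right\}\right).$$

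Hence $\Theta(\log H/\log\log H)$ codes are sufficient, and in the worst case necessary, for a small constant error on arbitrarily large state spaces. No smoothness or mixing is assumed. A random assignment attains the rate, and no learned deterministic assignment improves on its order. The guarantee transfers to the offline prediction objectives of a Decision Transformer. It does not transfer to closed-loop control, which in the worst case needs nearly $H$ codes.

## Introduction

The Decision Transformer (DT) predicts actions from a sequence of returns, states and earlier actions (Chen et al. 2021). In recommendation the state space is enormous, so it is attractive to quantize each state before the Transformer reads it. The TADT-CSA model of Gao et al. (2025) takes this route. It reports strong offline accuracy with only 64 codes, and its authors seek a guarantee that does not depend on the number of states.

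Their analysis treats a single code as the state of a smaller MDP. The resulting bound contains a term of order $M^{-1/d}$, where $d$ is the embedding dimension. This rate is unavoidable in general for policies that read one quantized state (Saldi, Yüksel, and Linder 2017), and it requires exponentially many codes in $d$.

A Transformer, however, reads the whole sequence. If each step has few possible outcomes, a new code only has to say which outcome occurred. This suggests that very small codebooks may preserve the state itself.

The obstacle is that the same assignment is used at every step. Two states that share a code share it on every visit. A union bound excludes all relevant collisions only when $M$ is of order $H$. With fewer codes the model must recover from collisions, although revisited states supply no fresh randomness.

We resolve this question up to constant factors. Our contributions are the following.

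- **An exact rate.** For logged trajectories of MDPs with boundedly many successors and a known start, we find the minimax error of deterministic state tokenization. The optimal codebook size is $\Theta(\log H/\log\log H)$, however many states and actions there are.
- **Unknown initial states.** $O(\log N/\log\log N)$ codes suffice without knowledge of the start, once the trajectory has visited a number of distinct states of that order.
- **Offline objectives.** The same error bounds the excess Bayes risk of a code-based DT under every loss with values in $[0,1]$, and it controls the excess action cross-entropy.
- **A separation from control.** On the same class of MDPs, near-optimal control can require order $H/\log H$ codes.

## Problem Formulation

An *instance* consists of the following components.

- **States.** A finite set $\mathcal S$ of size $N$. Unless stated otherwise, the initial state $s_0$ is fixed and known.
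- **Actions and rewards.** A finite action set $\mathcal A$ of any size, and a finite set of reward values in $[0,1]$.
- **Transitions.** Kernels $\mathcal P_t(r,s'\mid s,a)$. The instance is *$D$-sparse* if each triple $(t,s,a)$ has at most $D$ possible next states. In-degrees are unrestricted.
- **Logging policy.** A policy $\beta_t(a_t\mid s_t,a_{0:t-1},r_{0:t-1})$, chosen independently of the tokenizer.

These generate a trajectory $(s_t,a_t,r_t)_{t=0}^H$. Sparsity holds, for example, when the next user state is determined by the current state, the recommended item and one of $D$ user reactions. The reaction need not be logged.

A *tokenizer* is a map $\phi:\mathcal S\to\{1,\dots,M\}$, and $c_t=\phi(s_t)$ is the code at time $t$. Every state encoder followed by a nearest-codeword rule has this form. Define

$$e_t(\phi)=\min_f\ \Pr\big[f(c_{0:t},a_{0:t-1},r_{0:t-1})\ne s_t\big],\qquad \bar e(\phi)=\frac1H\sum_{t=1}^He_t(\phi).$$

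The decoder $f$ may depend on the instance and on $\phi$. Thus $\bar e$ measures the information lost through tokenization, apart from estimation and optimization error. We study

$$\varepsilon^*(M,H,N,D)=\sup_{D\text{-sparse instances}}\ \min_\phi\ \bar e(\phi).$$

The tokenizer is chosen after the instance, so lower bounds on $\varepsilon^*$ apply to learned codebooks.

## Method

We first describe the tokenizer and the ideas behind its analysis, and then state the results.

### Random State Tokenization

Draw the codes $\phi(s)$ independently and uniformly, once for the whole process.

The harmful collisions are those that hide *when* a transition happened. Suppose the state jumps to another state with the same code. Different jump times involve different actions and can lead to different destinations, so one collision can conceal about $\log H$ bits. Each later new state reveals about $\log M$ bits. A collision has probability about $1/M$, and its effect therefore lasts for about $\log H/\log M$ new states. Our lower bound builds this mechanism explicitly.

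### Skeleton Decoding

The upper bound shows that nothing substantially worse can happen. It has three ingredients.

**Coalescing explanations.** We sample two paths from the posterior so that they agree up to some time and differ at every later time.

**Last-exit skeletons.** We follow one path until it has visited $m$ distinct states, where $m$ is of order $1+\log H/\log M$. We then skip to its last exit from those states and repeat. The resulting blocks use disjoint sets of states, however recurrent the path is.

**Visible arrivals.** Within a block, the arrival at a new state usually produces a code that the old states cannot explain. Its time can then be inferred rather than specified. A wrong path consequently has a short description but forces many code coincidences, which is improbable.

### Theoretical Analysis

All proofs are in the Appendix. Write

$$\ell=1+\frac{\log\min\{H,N\}}{\log M}.$$

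**Theorem 1.** *There is an absolute constant $c>0$, and for each $D\ge2$ a constant $C_D$, such that for all $M\ge2$, $N\ge2M$ and $H\ge1$,*

$$c\min\{1,\ell/M\}\ \le\ \varepsilon^*(M,H,N,D)\ \le\ C_D\min\{1,\ell/M\}.$$

*On every $D$-sparse instance, the random tokenizer satisfies $\mathbb E_\phi\,e_t(\phi)\le C_D\ell/M$ for each $t\le H$. When $M\ge D^{100}$, one may take $C_D=O(D)$. The lower bound holds with stationary transitions, two successors and zero rewards.*

Fix $D$ and a target error $\varepsilon\in(0,c)$, and let $N\ge H\to\infty$. The smallest sufficient codebook then has size $\Theta(\log H/\log\log H)$. Because the hard instance has zero rewards, the lower bound also covers deterministic quantizers conditioned on returns or on the temporal advantage score of Gao et al.

The next theorem removes the known start. For a Markov logging policy it applies to any finite context window.

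**Theorem 2.** *Consider a $D$-sparse instance with an arbitrary initial distribution. Let $M\ge2$ and $m=800\lceil\log_M(MN)\rceil$. For every $t$, the random tokenizer satisfies*

$$\mathbb E_\phi\,e_t(\phi)\ \le\ C_D\frac mM+\Pr\big[\,|\{s_0,\dots,s_t\}|<m\,\big].$$

Now let $R_t=\sum_{i\ge t}\gamma^{i-t}r_i$. A *state-based* DT reads $(s_{0:t},a_{0:t-1},R_{0:t})$. A *code-based* DT reads $c_{0:t}$ in place of $s_{0:t}$.

**Corollary 3.** *Fix an instance and a tokenizer, and average all risks over $t=1,\dots,H$ under the logging distribution.*

1. *For any target determined by $(s_i,a_i,r_i)_{i\ge t}$ and any loss in $[0,1]$, the optimal code-based risk exceeds the optimal state-based risk by at most $\bar e(\phi)$.*
2. *The optimal action cross-entropies differ by at most $h(\bar e(\phi))+\bar e(\phi)\log|\mathcal A|$, where $h$ is binary entropy.*

The first part covers Recall@K, NDCG@K, MRR and squared reward prediction error simultaneously, with one tokenizer.

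Finally, an elementary argument shows that control behaves differently. Let $V^*$ be the optimal expected sum of the first $H$ rewards. Let $V_\phi$ be the optimum over policies that read only codes, actions and rewards.

**Proposition 4.** *Every $D$-sparse MDP with a known start has a tokenizer with $V^*-V_\phi\le DH^2/M$. Conversely, let $\lambda=2\lceil\log_2M\rceil+4$ and $H\ge2\lambda$. There is a 2-sparse MDP on which every tokenizer has*

$$V^*-V_\phi\ \ge\ \frac H2\left(1-e^{-H/(16\lambda M)}\right).$$

## Evaluation

Our evaluation is analytical. The constants in the upper bounds are large and unoptimized, so we make no numerical claim about a codebook of size 64.

### Comparison with Baselines

The table lists codebook sizes that give a small constant identification error, for fixed $D$ and a known start.

| Method | Same map at every step | Codebook size |
|---|---|---|
| Injective encoding | yes | $N$ |
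| Union bound over collisions | yes | $O(H)$ |
| Fresh random map at each step | no | $O(1)$ |
| **Theorem 1** | **yes** | $\Theta(\log H/\log\log H)$ |

The third row is the classical sequential binning argument. At most $D^k$ continuations leave the true path for the last time $k$ steps before the end, and each matches with probability $M^{-k}$. For $M>D$ the error is thus at most $D/(M-D)$. Theorem 1 shows that reusing one map multiplies this $1/M$ rate by exactly the order $\ell$.

### Ablation Study

**Without the code history.** Let $N$ be a power of two. A 2-sparse shift register is uniform on its $N$ states after $\log_2N$ steps. The current code alone then identifies the state with probability at most $M/N$.

**Without sparsity.** Small transition entropy is not a substitute. Consider a chain that jumps to a uniform state with probability $1/H$ per step and otherwise stays put. Its entropy per step is $O(\log(HN)/H)$. After a jump, every decoder succeeds with probability at most $M/N$. The average error is therefore bounded away from zero whenever $N\ge2M$.

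**Without a fixed logging policy.** In closed loop, one identification error can be irreversible. By Proposition 4, a value loss of $\varepsilon H$ for small $\varepsilon$ can require $M=\Omega(H/\log H)$.

## Related Work

### State Abstraction and Quantization

Abel, Hershkowitz, and Littman (2016) bound the value lost by merging similar states. Saldi, Yüksel, and Linder (2017) obtain dimension-dependent quantization rates under regularity assumptions. Kara, Saldi, and Yüksel (2023) view a quantized MDP as a partially observed one. These results, like the bound of Gao et al. (2025), concern value loss when similar states are merged. Ours concerns recovery of the exact state from a code sequence and needs no notion of similarity.

### Tracking from Labels

Krieger (1970) showed that an invertible ergodic system of finite entropy has a finite generating partition. That partition may depend on the entire trajectory, and decoding uses the future. Sequential random binning (Draper, Chang, and Sahai 2014) and trajectory codes (Ostrovsky, Rabani, and Schulman 2009) are the closest causal results. They use constant alphabets, but their labels depend on time or history.

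For fixed labels, Geiger and Temmel (2014) characterize the lumpings that preserve entropy rate, and Jungers and Blondel (2011) study zero-error localization in coloured graphs. A recent preprint (arXiv:2612.09407) determines how many random colours are needed to reconstruct an unknown graph from a walk, which is a different task. We know of no earlier general bound for our setting that improves on the first two rows of the table.

Our proof uses an observation from Barát and Wood (2008): two equally coloured walks that never occupy the same vertex at the same time impose at least half as many independent constraints as they have vertices. Coalescing couplings and description-length arguments are standard tools. The new step is a short description of a wrong path that holds up under arbitrary revisits.

## Conclusion

For logged trajectories of sparse MDPs with a known start, the optimal deterministic state codebook has size $\Theta(\log H/\log\log H)$, and a random assignment achieves it. Such a codebook approximately preserves the optimal offline predictions of a DT. Worst-case control needs a codebook that is exponentially larger. We have not determined the sharp dependence on $D$, or the rate for stochastic assignments that are resampled at each visit.

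## Appendix

### Proof of the Upper Bounds in Theorems 1 and 2

**Reduction.** Fix $t$ and condition on $a_{0:t-1}$ and $r_{0:t-1}$. The law of the state path is then a product of factors that each involve two consecutive states. It is therefore a time-inhomogeneous Markov chain, independent of $\phi$.

Let $\Gamma_\tau(u)$ be the set of possible successors of $u$ under action $a_{\tau-1}$ at time $\tau-1$, so $|\Gamma_\tau(u)|\le D$. A *path* is a sequence $x_0,\dots,x_t$ with $x_\tau\in\Gamma_\tau(x_{\tau-1})$.

We treat two modes together. The *horizon mode* requires a known start and uses $\Lambda=M(H+1)$. The *state mode* uses $\Lambda=MN$. In either mode put

$$m=800\lceil\log_M\Lambda\rceil,\qquad \eta=Dm/M.$$

Assuming $M\ge D^{100}$, we prove that the expected Bayes error is $O(\eta)$. If the start is unknown, the bound also includes the probability of visiting fewer than $m$ states. All implied constants are absolute. We may assume that $\eta$ is below a sufficiently small absolute constant, since the claim is otherwise trivial. In particular, $mD\le M$.

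**Coupling.** Given $\phi$ and the word $c_{0:t}$, the posterior on paths is again Markov, and so is its time reversal. Run two copies $X,Y$ backward from time $t$, independently until they meet and together afterward. Then:

- Both $(\phi,X)$ and $(\phi,Y)$ have the original joint law. In particular, each path is independent of $\phi$.
- Both paths have the word $c_{0:t}$.
- The times at which they agree form an initial interval, possibly empty.

If $b$ is the posterior of the final state, then $1-\max_sb(s)\le1-\sum_sb(s)^2$. It therefore suffices to bound $\Pr[X_t\ne Y_t]$.

**Windows.** A *window* of a path $x$ is an interval $[a,b]$ on which $x$ takes at most $m$ distinct values. For $a<\tau\le b$ define

$$O_\tau=\{x_a,\dots,x_{\tau-1}\},\qquad B_\tau=\{u\in O_\tau:\phi(u)=\phi(x_{\tau-1})\},\qquad G_\tau=\bigcup_{u\in B_\tau}\Gamma_\tau(u).$$

Note that $x_\tau\in G_\tau$. We use the following terms.

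- Time $\tau$ is an *arrival* if $x_\tau\notin O_\tau$.
- An arrival is *ambiguous* if some $v\in G_\tau\setminus\{x_\tau\}$ has the code of $x_\tau$. It is *masked* if such a $v$ exists in $O_\tau$.
- A window with $n$ distinct states is *crowded* if they carry fewer than $n-m/200$ codes, or if more than $M^{1/100}$ of them share a code.
- The *charge* $\kappa$ of a window is $n$ if it is crowded, and otherwise the number of its masked arrivals.

The charge depends only on the codes of the window's own states.

**Lemma 1.** *For a fixed path and window, an ambiguous arrival exists with probability at most $2\eta$. The window is crowded with probability $O(\eta/m^2)$. Moreover, $\mathbb E\kappa^2=O(\eta)$.*

*Proof.* The variable $|B_\tau|-1$ is binomial with mean at most $m/M\le1$. Hence $\mathbb E|B_\tau|\le2$ and $\mathbb E|B_\tau|^2\le5$.

At an arrival, condition on every code except $\phi(x_\tau)$. This determines $G_\tau$, and the arrival is ambiguous with conditional probability at most $D|B_\tau|/M$. Summing over at most $m$ arrivals proves the first claim.

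Next, reveal the codes in order of first appearance. Each repeats an earlier code with conditional probability at most $m/M$. With $k=m/200$, the probability of at least $k$ repeats is at most

$$\binom mk(m/M)^k\le(200e\eta)^k\le200e\eta\,2^{1-k}=O(\eta/m^2).$$

With $s=\lfloor M^{1/100}\rfloor$, the probability that some $s+1$ states share a code is at most

$$\binom m{s+1}M^{-s}\le\frac{\eta M}{(s+1)!}\le\frac\eta{m^2}\cdot\frac{(s+1)^{300}}{(s+1)!}=O(\eta/m^2).$$

This proves the second claim.

Let $K$ count masked arrivals. Let $A$ be the sum of their conditional probabilities in the same order of revelation. Each summand is at most $D|B_\tau|/M$, so $\mathbb EA\le2\eta$. Minkowski's inequality gives $\mathbb EA^2\le5\eta^2$. Martingale increments are orthogonal, so $\mathbb E(K-A)^2\le\mathbb EA$. Thus $\mathbb EK^2=O(\eta)$. Finally, $\mathbb E\kappa^2\le\mathbb EK^2+m^2\Pr[\text{crowded}]=O(\eta)$. ∎

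**Skeletons.** The *skeleton* of $x$ up to time $T$ is the following sequence of windows, called *blocks*. Start with $a_1=0$. Given $a_i$, let $[a_i,b_i]$ be the longest window starting at $a_i$ with $b_i\le T$, and let $U_i$ be its set of states. Let $f_i$ be the last time in $[0,T]$ at which $x$ lies in $U_i$. Stop if $f_i=T$, and otherwise set $a_{i+1}=f_i+1$.

By construction:

- The sets $U_i$ are pairwise disjoint.
- Every block except possibly the last has exactly $m$ states.
- The first state of block $i+1$ lies in $\bigcup_{u\in U_i}\Gamma_{a_{i+1}}(u)$.
- The state $x_T$ belongs to the last block's set.

Call $x$ *good at $T$* if both of the following hold.

1. The interval $[T,t]$ is an uncrowded window with no ambiguous arrival, and $x_t$ is its only state with code $\phi(x_t)$.
2. For every $j$, the last $j$ blocks of the skeleton up to $T$ have total charge at most $j$.

**Lemma 2.** *If $x$ and $T$ are fixed and $[T,t]$ is a window, then $x$ is good at $T$ with probability $1-O(\eta)$.*

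*Proof.* Another state of the window shares the final code with probability at most $m/M$. Together with Lemma 1, this handles the first condition.

List the block charges in reverse order as $\kappa_1,\kappa_2,\dots$. They are independent because the blocks have disjoint state sets. They are nonnegative integers, so $\mathbb E\kappa_i\le\mathbb E\kappa_i^2\le1/2$ for small $\eta$.

The Hájek–Rényi inequality (1955) states that independent centered variables $\xi_i$ satisfy

$$\Pr\Big[\max_j\frac{|\xi_1+\dots+\xi_j|}{j}\ge\delta\Big]\le\frac1{\delta^2}\sum_i\frac{\operatorname{Var}\xi_i}{i^2}.$$

Apply it with $\xi_i=\kappa_i-\mathbb E\kappa_i$ and $\delta=1/2$. The second condition fails with probability $O(\eta)$. ∎

**A common starting time.** Draw an integer $q$ uniformly from $(m/4,m/2]$, independently of everything else. Let $\sigma$ be the largest time such that $c_\sigma,\dots,c_t$ contains $q$ distinct codes. If there is no such time, set $\sigma=0$. This time is the same for $X$ and $Y$.

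**Lemma 3.** *Each of $X,Y$ is good at $\sigma$ with probability $1-O(\eta)$. The word has fewer than $q$ codes with probability at most $\eta+\Pr[X\text{ visits fewer than }m\text{ states}]$.*

*Proof.* Condition on $X=x$. Let $T_r$, when it exists, be the largest time such that $x$ has $r$ distinct states on $[T_r,t]$. These times do not depend on $\phi$.

If the word has at least $q$ codes, then $c_\sigma$ does not recur after time $\sigma$, so neither does $x_\sigma$. Thus $\sigma=T_r$ for some $r$. For fixed $\phi$, distinct values of $q$ give distinct values of $r$.

Suppose $x$ has at least $m$ states. Its $m$ most recent states contain at most $m^2/(2M)$ equal-code pairs in expectation. By Markov's inequality, they carry at least $m/2$ codes except with probability $m/M\le\eta$. Outside that event the word has at least $q$ codes and $r\le m$. This also proves the second claim.

Suppose instead that $x$ has fewer than $m$ states. Then $[0,t]$ is a window, and either $\sigma=0$ or $\sigma=T_r$ with $r<m$. Lemma 2 applies at time $0$.

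In both cases, averaging over the $m/4$ values of $q$ bounds the failure probability by

$$O(\eta)+\frac4m\sum_{r\le m}\Pr[x\text{ is not good at }T_r]=O(\eta),$$

where the sum runs over those $T_r$ that exist. The same argument applies to $Y$. ∎

**Lemma 4.** *If $X$ and $Y$ are good at $\sigma$ and $X_\sigma=Y_\sigma$, then $X_t=Y_t$.*

*Proof.* We show by induction on $\tau$ that the paths visit the same set of states on $[\sigma,\tau]$. Suppose this holds through time $\tau-1$. Then they have the same set $G_\tau$, which contains both $X_\tau$ and $Y_\tau$, and these two states have the same code.

If $\tau$ is an arrival for either path, it is unambiguous, so $X_\tau=Y_\tau$. Otherwise neither visited set changes. This completes the induction.

Thus $Y_t$ is a state of $X$'s window with the code of $X_t$. Goodness gives $Y_t=X_t$. ∎

The remaining case is the core of the proof.

**Lemma 5.** *Let $\mathcal E$ be the event that both paths are good at $\sigma$, the word has at least $q$ codes, and $X_\sigma\ne Y_\sigma$. Then $\Pr[\mathcal E]\le1/M$.*

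*Proof.* We construct a randomized procedure that knows $X$ and the sets $\Gamma_\tau$ but does not see $\phi$. It starts from the equality relation on $\mathcal S$, merges classes, and outputs an equivalence relation $\sim$. Let $\rho$ be its *rank*, namely $N$ minus the number of classes. Define

$$Z(X,\phi)=\mathbb E_{\rm guesses}\big[M^\rho\,\mathbf 1\{\phi\text{ is constant on every class}\}\big].$$

A relation of rank $\rho$ is respected by $\phi$ with probability $M^{-\rho}$. Since $X$ is independent of $\phi$, we have $\mathbb EZ=1$. By Markov's inequality, it suffices to show that $Z\ge M$ on $\mathcal E$.

*Step 1: the target windows.* Fix an outcome in $\mathcal E$. Let $d\le\sigma$ be the first time at which $X$ and $Y$ differ. They differ at every time from $d$ on.

In horizon mode, $d\ge1$. Take the skeleton of $Y$ up to $\sigma$. Keep the last block that starts before $d$ and all later blocks, and let $j\ge1$ be their number. Append $[\sigma,t]$ as a final window.

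In state mode, keep only $[\sigma,t]$ and put $j=0$.

In both modes we have $j+1$ windows of $Y$. Their total charge is at most $j$, because the final window has charge zero.

*Step 2: the procedure.* The procedure tries to reconstruct the states of these windows by guessing. A *short guess* is a uniform element of $\{0,\dots,\Lambda-1\}$, read as a number or as an index in a fixed ordering. If a guess makes an instruction impossible, the procedure stops and outputs its current relation.

It first makes one short guess for $j$. For each window it then makes at most six short guesses: the endpoints $a$ and $b$, the first state, the number $n$ of states, whether the window is crowded, and its charge. These fit into short guesses for the following reasons.

- In horizon mode, the first window starts at the state $X_a$. Each later block starts at one of at most $mD$ successors of the preceding block. The final window starts at a state of the last block.
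- In state mode, the first state has $N$ possibilities. Also $b=t$, and $a$ is one of the times $T_1,\dots,T_m$ of $X$.

For each window the procedure begins a new list containing the first state, and merges that state with $X_a$. The relation $\sim$ is retained from one window to the next.

For a *crowded* window, it makes one short guess for each of the $n-1$ arrivals. This guess names the arrival time $\tau$, a listed state and one of its successors, so it has at most $(H+1)mD\le\Lambda$ possibilities. The successor is listed and merged with $X_\tau$.

For an *uncrowded* window, it makes one short guess for the time of each masked arrival and flags these times. It also guesses the *pattern*, which is the partition of the $n$ list positions by equality of codes. The pattern is generated by $m/200$ pairs of positions, where trivial pairs are allowed. A uniform guess of these pairs succeeds with probability at least $(m^2)^{-m/200}\ge M^{-m/100}$.

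The procedure then scans $\tau=a+1,\dots,b$. At each time it forms

$$G=\bigcup\{\Gamma_\tau(u):u\text{ is listed and }u\sim X_{\tau-1}\}.$$

- If $\tau$ is unflagged and some listed $v\in G$ satisfies $v\sim X_\tau$, it does nothing.
- Otherwise it makes a *query*, guessing $v$ uniformly from $G$. If $v$ is unlisted, it appends $v$ to the list and merges it with the earlier entries that the pattern prescribes. It then merges $v$ with $X_\tau$.

Call a run *correct* if its guesses describe the target windows and every query returns $Y_\tau$. In state mode the only window has charge zero, so a correct run never has to guess an arrival time.

*Step 3: the correct run is feasible.* In a crowded window, the correct run lists exactly the window's states and merges only states with equal codes. In an uncrowded window, we claim that after time $\tau$:

1. The list consists of the states of $Y$ on $[a,\tau]$.
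2. Equivalent states have equal codes.
3. Listed states with equal codes are equivalent.
4. $X_\tau\sim Y_\tau$.

These statements hold at time $a$. Suppose they hold at time $\tau-1$. The listed states equivalent to $X_{\tau-1}$ are then exactly those with code $c_{\tau-1}$. Thus $G$ is the set $G_\tau$ of $Y$'s window. It contains $Y_\tau$, and

$$|G|\le DM^{1/100}\le M^{1/50}.$$

A query that returns $Y_\tau$ preserves all four statements.

If the procedure does nothing, some listed $v\in G$ is equivalent to $X_\tau$ and so has code $c_\tau$. If $Y_\tau$ were new, $\tau$ would be a masked arrival and hence flagged. So $Y_\tau$ is listed, and $Y_\tau\sim v\sim X_\tau$. This proves the claim.

*Step 4: the rank is large.* Consider a target window that starts at or after $d$. Each of its states is merged, at its first appearance $\tau$, with the different state $X_\tau$. It therefore lies in a class of size at least two.

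The final window supplies more than $m/4$ such states. The retained blocks other than the first and last supply $m$ each, and their state sets are disjoint. A class of size $k\ge2$ contributes $k-1\ge k/2$ to the rank. Hence the correct run has

$$\rho\ \ge\ \tfrac12\max\{m/4,\ (j-2)m\}\ \ge\ \frac{(j+1)m}{24}.\tag{1}$$

*Step 5: the description is short.* Consider a query in the correct run at which $Y_\tau$ is already listed. This time is unflagged, since flagged times are arrivals. Hence $Y_\tau\not\sim X_\tau$ before the query, and the query increases the rank.

Every other query lists a new state. By (1), the number of queries is at most $\rho+(j+1)m\le25\rho$. They are all answered correctly with probability at least $M^{-25\rho/50}=M^{-\rho/2}$.

There are at most $1+6(j+1)+j=7(j+1)$ short guesses and at most $j+1$ patterns. The correct run respects $\phi$, so its contribution alone gives

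$$Z\ \ge\ \Lambda^{-7(j+1)}M^{-(j+1)m/100}M^{\rho/2}\ \ge\ \big(\Lambda^{-7}M^{m/48-m/100}\big)^{j+1}.$$

Since $1/48-1/100\ge1/100$ and $M^{m/100}\ge\Lambda^8$, we obtain $Z\ge\Lambda^{j+1}\ge M$. ∎

**Completion of the proof.** Suppose the start is known. If the word has fewer than $q$ codes, then $\sigma=0$ and $X_\sigma=Y_\sigma$. Lemmas 3–5 therefore give

$$\Pr[X_t\ne Y_t]\le O(\eta)+1/M=O(\eta)$$

in either mode. The mode with the smaller $\Lambda$ has $m\le800(\ell+2)\le2400\ell$. Averaging over actions and rewards gives $\mathbb E_\phi e_t(\phi)=O(D\ell/M)$.

For $M<D^{100}$, the bound holds trivially after enlarging $C_D$. Averaging over $t$ yields a single tokenizer with $\bar e(\phi)\le C_D\ell/M$. Since also $\bar e(\phi)\le1$, the upper bound of Theorem 1 follows.

For an unknown start, use the state mode and add the probability that the word has fewer than $q$ codes. Lemma 3 bounds this probability and gives Theorem 2. ∎

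### Proof of the Lower Bound in Theorem 1

**The case $\ell<9$.** Let the first action name a uniformly random pair of distinct states. The process moves to a uniform member of the pair and stays there under all later actions. For every tokenizer, the pair shares a code with probability at least

$$\frac{N/M-1}{N-1}\ge\frac1{2M}.$$

Thus $\bar e(\phi)\ge1/(4M)\ge\ell/(36M)$.

**The case $\ell\ge9$.** Set

$$k=\min\{M,\lfloor(\ell-1)/8\rfloor\},\qquad L=8M^{k+2}.$$

Then $k\ge\min\{M,\ell/17\}$ and $2(k+1)L\le M^{8k}\le\min\{H,N\}$.

An action is a pair $(\iota,\tau)$, where $\iota$ is an injection of $\{0,\dots,k\}\times\mathbb Z_L$ into $\mathcal S$ and $\tau\in\{0,\dots,H\}$. Rewards are zero, and the transitions are as follows.

- Action $(\iota,0)$ moves every state to $\iota(0,0)$.
- Let $\tau=1+(j-1)L+i$ with $1\le j\le k$ and $0\le i<L$. Action $(\iota,\tau)$ moves $\iota(j-1,z)$ to $\iota(j,z+i)$ with probability $1/(L-i)$.
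- In all other cases the state stays put.

This MDP is stationary and 2-sparse. The logging policy draws $\iota$ uniformly at time $0$ and plays $(\iota,\tau)$ at time $\tau$.

Exactly one jump occurs in each of the $k$ rounds of length $L$. The offsets $i_1,\dots,i_k$ of the jumps within their rounds are independent, uniform, and independent of $\iota$.

Fix any tokenizer. Put $z_0=0$ and $z_j=i_1+\dots+i_j$. For $d\in\mathbb Z_L$, define the word

$$w^{(d)}=\big(\phi(\iota(j,z_j+d))\big)_{j=0}^k.$$

The codes observed at the round boundaries form $w=w^{(0)}$.

*A second copy of the word usually exists.* Given the offsets, the $L$ words are exchangeable. At most $M^{k+1}$ of them can be unique. Hence some $d\ne0$ has $w^{(d)}=w$, except with probability at most $M^{k+1}/L=1/(8M)$.

*A jump is hidden with probability of order $k/M$.* The $k+1$ states underlying $w$ are sampled uniformly without replacement. This differs from independent sampling by at most $\binom{k+1}2/N\le k/(64M)$ in total variation.

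Under independent sampling, two states share a code with probability at least $1/M$. There are $\lceil k/2\rceil$ disjoint adjacent pairs, and $k\le M$. So some $j$ has $w_{j-1}=w_j$ with probability at least

$$1-e^{-k/(2M)}-\frac k{64M}\ \ge\ \Big(0.39-\frac1{64}\Big)\frac kM.$$

Both events therefore occur together with probability at least $k/(5M)$.

*The decoder then fails with probability at least one half.* Let $j$ be the first index with $w_{j-1}=w_j$, when one exists. Reveal all offsets except $i_j$ to the decoder, which can only help it. The posterior of $i_j$ is uniform on the values that reproduce the observed codes, and different values give different final states.

If $w^{(d)}=w$ for some $d\ne0$, then both $i_j$ and $i_j+d$ reproduce the observations. Indeed, the code is constant during round $j$, and all later jumps have the same times and codes. The posterior thus has at least two equally likely final states.

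Consequently $e_t(\phi)\ge k/(10M)$ for every $t\ge kL+1$. These are at least half of the times $1,\dots,H$, so

$$\bar e(\phi)\ge\frac k{20M}\ge\frac1{340}\min\{1,\ell/M\}.\qquad∎$$

### Proof of Corollary 3

The return tokens determine the past rewards through $r_i=R_i-\gamma R_{i+1}$. A code-based DT can therefore compute an estimate $\hat s_t$ with error probability $e_t(\phi)$.

Given $s_t$ and the past actions and rewards, the future is independent of the earlier states. This remains true after conditioning on $R_t$, which is a function of the future. Hence an optimal state-based predictor needs no state other than $s_t$. Substituting $\hat s_t$ changes its output with probability at most $e_t(\phi)$. This proves the first part.

For the second part, let $W$ be the code-based input and let $E=\mathbf 1\{\hat s_t\ne s_t\}$. By the same conditional independence, the cross-entropy gap at time $t$ equals $I(a_t;s_t\mid W)$. Moreover,

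$$I(a_t;s_t\mid W)\le I(a_t;E\mid W)+I(a_t;s_t\mid W,E)\le h(e_t)+e_t\log|\mathcal A|,$$

because $W$ determines $s_t$ when $E=0$. Average over $t$ and use the concavity of $h$. ∎

### Proof of Proposition 4

**Upper bound.** Follow an optimal state-based policy for as long as each new code identifies a unique successor. That policy's trajectory is independent of a random tokenizer. Along it, some other successor shares the true successor's code with probability at most $H(D-1)/M$. The loss on this event is at most $H$, so some tokenizer attains the stated bound.

**Lower bound.** Let $b=\lceil\log_2M\rceil+1$, and take $n=2^b\ge2M$ core states. Each round proceeds as follows.

1. From a root, $2b$ fair binary transitions select a uniform ordered pair $(u,v)$ of core states.
2. One more fair transition moves to $u$ or to $v$.
3. The agent must name the current state. A correct answer returns it to the root, and a wrong answer leads to an absorbing state.

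The reward is $1$ outside the absorbing state and $0$ inside it. Thus $V^*=H$, and a round lasts $\lambda=2b+2$ steps.

For any tokenizer, $u$ and $v$ are distinct and share a code with probability at least $1/M-1/n\ge1/(2M)$. Even an agent that is told the pair therefore fails each round with conditional probability at least $1/(4M)$.

At least $H/(4\lambda)$ rounds fit into the first $H/2$ steps. A failure in any of them costs at least $H/2$, which gives the claimed bound. ∎
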